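# Optimality of sequential message passing at the de Almeida–Thouless line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the TAP equations with Gaussian couplings can be solved by an arbitrary algorithm that takes adaptive linear measurements of the coupling matrix. Updating one node in message passing is one such measurement. We take the large system limit first and then let the squared error $\varepsilon$ tend to zero. On the de Almeida–Thouless (AT) line, the least number of measurements per node is asymptotic to an explicit constant times $1/\varepsilon$. Sequential message passing attains this constant by updating each node periodically, at a frequency proportional to its local susceptibility. Inside the stable region the number is of order $\log(1/\varepsilon)$. There our bounds on the prefactor differ by at most $1/3$, and for the Sherrington–Kirkpatrick model they agree to all orders in the distance from the AT line.

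---

Many tasks in statistics and physics require the marginals of a distribution over a large number of interacting variables, and message passing is a standard way to approximate them [1]. On densely connected networks it takes the form of *approximate message passing* (AMP), whose fixed points solve the *Thouless–Anderson–Palmer* (TAP) equations [2]. For parallel updates and random couplings, the dynamics of AMP is known exactly [3, 4].

Updating a few nodes at a time is common in practice [5], partly because each node then costs only one inner product. Çakmak and Opper [6] solved the random sequential dynamics of an AMP-style algorithm by dynamical functional theory. They found that convergence is governed by a scalar differential equation and slows down critically at the *de Almeida–Thouless* (AT) line [7]. Their analysis was extended to teacher–student models in Ref. [8], and prescribed block schedules were treated rigorously in Ref. [9]. The schedule is known to matter. Serial decoders can be twice as fast as parallel ones [10], and adaptive schedules often do better still [11].

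These works describe particular algorithms. They leave open how much sequential updates can gain, and whether a different use of the same number of inner products could gain more. The lower bounds we know of concern related estimation problems. They count full matrix–vector products [12–14] or rounds of noisy measurements [15], and so do not distinguish between schedules.

In this paper we prove a lower bound for every algorithm that accesses Gaussian couplings through linear functionals. The functionals may involve all matrix entries and may be chosen adaptively with unlimited computation. The bound is an explicit multiple of the convergence time given by a differential equation of the form found in Ref. [6]. On the AT line, sequential message passing attains it. The proof shows that each local field keeps an asymptotically Gaussian posterior under any such measurements. This reduces the problem to inequalities for paths of positive semidefinite matrices.

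Let $W$ be a symmetric $N\times N$ matrix with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/N)$, $i\le j$. The Sherrington–Kirkpatrick (SK) model with $\beta,h>0$ is
$$p(s)\propto\exp\Big(\tfrac\beta2\,s^\top Ws+h\sum_i s_i\Big),\qquad s\in\{-1,1\}^N .$$
With $f(x)=\beta\tanh(h+x)$ and a standard normal variable $Z$, its TAP equations read
$$\gamma=Wf(\gamma)-b\,f(\gamma),\qquad b\doteq\mathbb E f'(\sigma Z),\qquad \sigma^2=\mathbb E f(\sigma Z)^2. \tag{1}$$
We allow any nonconstant $f\in C^2$ with $f,f',f''$ bounded, and any solution $\sigma>0$ with $\mathbb Ef(\sigma Z)>0$. Put
$$w\doteq f'(\sigma Z)^2,\qquad r\doteq1-\mathbb Ew,\qquad\chi\doteq\mathbb E\sqrt w .$$
**We assume the AT condition $r\ge0$ throughout.** The AT line is $r=0$. For $0\le x\le\sigma^2$ define
$$M(x,\mu)\doteq\mathbb Ef(\mu+\sqrt{\sigma^2-x}\,Z),\qquad g(x)\doteq\mathbb E\,M(x,\sqrt xZ)^2,\qquad\Delta(x)\doteq g(x)-x.$$
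By the Hermite expansion, $g$ is increasing and strictly convex, with $g(\sigma^2)=\sigma^2$, $g'(\sigma^2)=1-r$ and $g''(\sigma^2)=\mathbb Ef''(\sigma Z)^2$. Hence $\Delta$ is positive and decreasing on $[0,\sigma^2)$.

We use the following state evolution theorem (Ref. [16] and Ref. [13, Theorem 2]). Let the nodes carry i.i.d. labels $u_i$ with finitely many values, independent of $W$. Let $F_j(\phi^1,\dots,\phi^j,u)$ be $C^1$ Lipschitz functions, applied componentwise, and let
$$\phi^{j+1}=WF_j-\sum_{l=1}^j b_{jl}F_{l-1}. \tag{2}$$
The empirical law of finitely many iterates and the labels then converges in probability, in Wasserstein-2 distance. In the limit $(\phi^j)$ is centered Gaussian and independent of $u$, with $\mathbb E\phi^{j+1}\phi^{l+1}=\mathbb EF_jF_l$. The coefficients are $b_{jl}\doteq\mathbb E\,\partial F_j/\partial\phi^l$, computed under this law.

Bolthausen's iteration [3] for (1) is
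$$\gamma^{k+1}=Wf^k-bf^{k-1},\qquad f^{-1}=0,\quad f^0=\sigma\mathbf 1,\quad f^k=f(\gamma^k).$$
In the limit each $\gamma^k$ has variance $\sigma^2$. For $l>k$, its covariance with $\gamma^l$ is $g^{\circ(k-1)}(\sigma\mathbb Ef(\sigma Z))$, which increases to $\sigma^2$. So there are random vectors $f^*\in[-\|f\|_\infty,\|f\|_\infty]^N$ with
$$\lim_{k\to\infty}\limsup_{N\to\infty}N^{-1}\mathbb E|f^*-f^k|^2=0. \tag{3}$$
We call $f^*$ the TAP solution. For the SK model with $r>0$, one may take $f^*/\beta$ to be the vector of exact magnetizations. Indeed, Ref. [17, Theorem 3] gives (3) for this vector when the overlap concentrates locally uniformly in $\beta$, and Ref. [18, Theorem 1.1] proves this concentration for $r>0$. Our proofs use only (3).

A *measurement* is a number $\operatorname{tr}(HW)$. The matrix $H$ may be any measurable function of earlier measurements and of a random seed independent of $W$. Let $T(\varepsilon)$ be the infimum of all $t$ for which some sequence of algorithms takes at most $tN$ measurements and returns $\hat f$ with
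$$\limsup_{N\to\infty}\Pr\big(N^{-1}|\hat f-f^*|^2\le\varepsilon\big)\ge\tfrac12 .$$
We compare $T$ with
$$t_0(\varepsilon)\doteq\int_0^{\sigma^2-\varepsilon}\frac{dx}{\Delta(x)}\sim\begin{cases}r^{-1}\log(1/\varepsilon),&r>0,\\[2pt] 2/(g''(\sigma^2)\,\varepsilon),&r=0.\end{cases}$$
This is the convergence time of $\dot x=g(x)-x$, the equation of random sequential dynamics. Finally, let
$$\Lambda_r(p)\doteq\frac{e^{rp}-1-rp}{r^2p},\qquad\Lambda_0(p)\doteq\frac p2,\qquad\kappa\doteq\inf\big\{\mathbb E[1/p]:\ \mathbb E[w\Lambda_r(p)]\le1\big\}. \tag{4}$$
The infimum is over functions $p=p(w)\in(0,\infty]$, with $0\cdot\infty=0$. Our goal is the following result.

**Theorem.** *Under the assumptions above, there is an absolute constant $C_0$ such that*
$$\max\Big\{\frac{\chi^2}2,\ \kappa-C_0r\Pr\Big(\sqrt w\le\frac{C_0r}\chi\Big)\Big\}\le\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{t_0(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{t_0(\varepsilon)}\le\kappa\le\frac{\chi^2}2+\frac r3 . \tag{5}$$
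*The upper bound is achieved, with probability tending to one, by sequential message passing in which each measurement is the product of one row of $W$ with the current estimate. In particular, on the AT line,*
$$T(\varepsilon)\sim\frac{(\mathbb E|f'(\sigma Z)|)^2}{\mathbb Ef''(\sigma Z)^2}\,\frac1\varepsilon . \tag{6}$$

For the SK model $\sqrt w\ge\beta e^{-2|h+\sigma Z|}$. The probability in (5) is therefore at most $e^{-c\log^2r}$ for small $r$, uniformly on compact sets of $(\beta,h)$. This is smaller than any power of $r$.

We first solve the variational problem (4). For $r=0$, the Cauchy–Schwarz inequality gives $\kappa=\chi^2/2$, with optimizer $1/p_*=\chi\sqrt w/2$. This is a square-root rule of the kind known from broadcast scheduling [19]. For general $r$, the bound $(j+1)!\ge2\cdot3^{j-1}$ gives $\Lambda_r(p)\le\frac12(1/p-r/3)^{-1}$ when $rp<3$. So $1/p=\chi\sqrt w/2+r/3$ is admissible, which proves the last inequality in (5).

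For $a>0$ define $\ell=\ell(a)$ and $c(a)$ by
$$a(\ell e^\ell-e^\ell+1)=1,\qquad c(a)\doteq\min_{l>0}\big\{1/l+a\Lambda_1(l)\big\}=a(e^\ell-1). \tag{7}$$
The minimum is attained at $l=\ell$. Set $\ell(0)=\infty$ and $c(0)=0$. The function $\lambda\mapsto\mathbb E[w\Lambda_1(\ell(\lambda w))]$ decreases continuously from $\infty$ to $0$. For $r>0$, let $\lambda$ be the point where it equals $r$. Since $\Lambda_r(p)=\Lambda_1(rp)/r$, we obtain
$$p_*=\ell(\lambda w)/r,\qquad\kappa/r=\mathbb E\,c(\lambda w)-\lambda r. \tag{8}$$
The product $\sqrt a\,\Lambda_1(\ell(a))$ is continuous and positive, with limits $1/\sqrt2$ as $a\to\infty$ and $\infty$ as $a\to0$. It is thus bounded below by an absolute constant $c_0>0$, which gives
$$\sqrt\lambda\ge c_0\chi/r. \tag{9}$$

We now define the algorithm. Start from $m^0=M(0,0)\mathbf 1$. In round $j+1$, each node $i$ that is *due* computes
$$\phi_i^{j+1}=(Wm^j)_i-\sum_{l=1}^jb_{jl}m_i^{l-1},\qquad m_i^{j+1}=M(x_{j+1},\phi_i^{j+1}). \tag{10}$$
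The other nodes keep their value of $m_i$. Here $x_{j+1}\doteq\mathbb E(m^j)^2$ is computed under the limiting law. All nodes are due in the first $j_0$ rounds. Afterwards node $i$ is due once every $p(\phi_i^{j_0})/\delta$ rounds, with an independent uniform phase. The function $p$ has finitely many steps and takes values in $\delta\mathbb N$.

Let us apply state evolution, postponing the treatment of the discontinuities of $p$. Let $B$ be a standard Brownian motion, and let $M_x\doteq M(x,B_x)$, which is a martingale. Let $\tau(j)$ be the last round up to $j$ in which a node was due. We claim that the effective single-node dynamics is
$$\phi^j=B_{x_j},\qquad m^j=M_{x_{\tau(j)}} . \tag{11}$$
If (11) holds up to round $j$, then $m^0,\dots,m^j$ is a martingale. Hence $x_{j+1}\ge x_j$ and $\mathbb Em^lm^j=x_{l+1}$ for $l\le j$, which gives (11) in round $j+1$. Martingale constructions of this type are familiar from incremental AMP [20].

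Run (10) and Bolthausen's iteration as one iteration of the form (2). Then $\mathbb E\phi^j\gamma^k=x_j$ for all $k>j$. For $j=1$ both sides equal $g(0)$. If the statement holds up to $j$, then for $k>j+1$ we may identify $\gamma^{k-1}$ with $B_{\sigma^2}$, so $\mathbb E\phi^{j+1}\gamma^k=\mathbb E[m^jf(B_{\sigma^2})]=x_{j+1}$. By (3), the limiting error of $m^j$ is $\sigma^2-x_{j+1}$.

To handle the discontinuities, replace the indicators of the steps of $p$ by a smooth partition of unity. A node in an overlap follows both schedules and averages the two values of $m_i$ with these weights. We keep the numbers $x_j$ and take $b_{jl}$ from the smoothed iteration, to which (2) applies. As the overlaps shrink, the covariances converge to those above, by induction and bounded convergence. The limiting error and the number of updates per node converge as well.

Next we estimate the speed. The level $x_{j_0}=g^{\circ j_0}(0)$ tends to $\sigma^2$ as $j_0\to\infty$, and $r_0\doteq1-g'(x_{j_0})$ tends to $r$. For small $\eta>0$, the function $(1-\eta)\min(p_*,1/\eta)$ is continuous in the field, and bounded above and away from zero. It satisfies the constraint in (4) with right side $1-\eta$. We evaluate it at $B_{x_{j_0}}$ and approximate it by a step function. Taking $\eta$ small, then $j_0$ large and then $\delta$ small, we get $\mathbb E[1/p]$ as close to $\kappa$ as we wish, and
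$$\mathbb E[w\Lambda_{r_0}(p)]\le1-\delta,\qquad w=f'(B_{\sigma^2})^2 .$$

Let $\bar x$ solve $\dot{\bar x}=\Delta(\bar x)$ with $\bar x(0)=x_{j_0}$, and put $\bar x_j=\bar x((j-j_0)\delta)$. Along this solution $\log\Delta$ has derivative at least $-r_0$. For a node of age $A=(j-\tau(j))\delta$ this gives
$$\bar x_j-\bar x_{\tau(j)}\le\Delta(\bar x_j)\,(e^{r_0A}-1)/r_0 .$$
The average of $(e^{r_0A}-1)/r_0$ over the phase is at most $\Lambda_{r_0}(p)$. Also $\partial_\mu M(x,B_x)=\mathbb E[f'(B_{\sigma^2})\mid B_x]$. The Itô isometry and Jensen's inequality yield
$$\mathbb EM^2_{\bar x_{\tau(j)}}\ge g(\bar x_j)-\mathbb E[w(\bar x_j-\bar x_{\tau(j)})]\ge\bar x_j+\delta\Delta(\bar x_j)\ge\bar x_{j+1}.$$
Given the schedule, $M_x^2$ is a submartingale for $x\ge x_{j_0}$. Induction therefore gives $x_j\ge\bar x_j$. The error falls below $\varepsilon$ after at most $\mathbb E[1/p]\,t_0(\varepsilon)+O(1)$ updates per node. This proves the upper bound in (5).

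We turn to the lower bounds. Give symmetric matrices the inner product $\langle H,H'\rangle=\frac12\operatorname{tr}HH'$, so that $G\doteq\sqrt NW$ is a standard Gaussian vector. By Gram–Schmidt, we may assume that an algorithm observes $\xi_n=\langle H_n,G\rangle$ for $n\le L=\lfloor tN\rfloor$, with orthonormal $H_n$.

Let $\mathcal F_n$ be generated by the seed and $\xi_1,\dots,\xi_n$, and write $\mathbb E_n$ for conditional expectation. Then $H_n$ is $\mathcal F_{n-1}$-measurable, and $\xi_n$ is standard normal given $\mathcal F_{n-1}$. Given $\mathcal F_n$, the component of $G$ orthogonal to $H_1,\dots,H_n$ is standard Gaussian. The same holds at stopping times.

Fix $k\geq 1$, write $\gamma=\gamma^{k+1}$, and define
$$\alpha_n\doteq\frac{H_n\mathbb E_{n-1}f^k}{\sqrt N},\qquad\mu_n\doteq\sum_{m\le n}\alpha_m\xi_m,\qquad K_n\doteq\sum_{m\le n}\alpha_m\alpha_m^\top,\qquad s_{n,i}\doteq(K_n)_{ii}.$$
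The first lemma says that the posterior of $\gamma_i$ is asymptotically $\mathcal N(\mu_{n,i},\sigma^2-s_{n,i})$.

**Lemma 1.** *For any sequence of algorithms and stopping times $\nu\le L$, any $\omega\in\mathbb R$, and an independent uniform node $i$,*
$$\mathbb E_\nu e^{\mathrm i\omega\gamma_i}-e^{\mathrm i\omega\mu_{\nu,i}-\omega^2(\sigma^2-s_{\nu,i})/2}\longrightarrow0\quad\text{in probability.}$$

*Proof.* Constants may depend on $f,k,t,\omega$. Let $D_j=\operatorname{diag}f'(\gamma^j)$. Differentiating with respect to $G$ in a direction $H$ gives
$$\partial_H\gamma=\sum_{l=0}^kR^{k,l}\frac{Hf^l}{\sqrt N},\qquad R^{j,l}=WD_jR^{j-1,l}-bD_{j-1}R^{j-2,l}, \tag{12}$$
with $R^{l,l}=I$ and $R^{l-1,l}=0$. The derivative of each $f^l$ therefore has operator norm at most $C(1+\|W\|)^k$, which has bounded moments. By the Gaussian Poincaré inequality, a linear functional of $f^l$ with an $\mathcal F_\nu$-measurable unit coefficient vector has conditional variance of mean $O(1)$.

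Let $A^l_n$ have columns $\alpha^l_m\doteq H_m\mathbb E_{m-1}f^l/\sqrt N$ for $m\le n$. For a vector $v$, let $A_n(v)$ have columns $H_mv/\sqrt N$. Applying the variance bound to the rows of the $H_m$ gives
$$\mathbb E\|A^l_L-A_L(f^l)\|_F^2=O(1),\qquad\mathbb E\|A_\nu(f^l)-A_\nu(\mathbb E_\nu f^l)\|_F^2=O(1). \tag{13}$$
Since $u^\top Hv=\langle H,uv^\top+vu^\top\rangle$, Bessel's inequality gives
$$|A_n(v)^\top u|^2\le\big(|u|^2|v|^2+(u^\top v)^2\big)/N. \tag{14}$$
In particular $\|A^l_L\|=O_P(1)$.

Let $\Theta=\operatorname{diag}(e^{\mathrm i\omega\gamma})$. The main step is to show that the response terms $l<k$ in (12) vanish after conditioning:
$$\sum_{n\le L}\mathbb E|\varrho_n|^2=o(N),\qquad\varrho_n\doteq\mathbb E_n[\Theta(\partial_{H_n}\gamma-\alpha_n)]. \tag{15}$$
The first squared norm in (13) is at most $CN$ deterministically. By Cauchy–Schwarz, replacing each $H_nf^l/\sqrt N$ by $\alpha_n^l$ in (12) causes a total mean square error $O(\sqrt N)$.

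It remains to treat $v_n=\mathbb E_n[\Theta R]\alpha^l_n$, where $R=R^{k,l}$ and $l<k$. We have
$$\sum_n\mathbb E|v_n|^2=\mathbb E\operatorname{tr}(\Theta RX),\qquad X\doteq\sum_n\alpha_n^lv_n^* .$$
The matrix $X$ is $\mathcal F_L$-measurable, and $\|X\|_F\le\|A_L^l\|(\sum|v_n|^2)^{1/2}=O_P(\sqrt N)$. Moreover $N^{-1}|\operatorname{tr}(\Theta RX)|\le CN^{-1}\|R\|\sum|v_n|$ is bounded in $L^2$. So it suffices to prove that $N^{-1}\operatorname{tr}(\Theta RX)\to0$ in probability.

Take fresh standard normal variables $\xi_n'$ and put $W'=W+N^{-1/2}\sum_n(\xi'_n-\xi_n)H_n$. This matrix has the law of $W$ and is independent of $\mathcal F_L$, and $\|W-W'\|_F=O_P(1)$. In the recursion for $R$, keep the $D_j$, replace $W$ by $W'$, and replace $b$ at step $j$ by $N^{-1}\operatorname{tr}D_j=b+o_P(1)$. Call the result $R'$. The normalized trace changes by $o_P(1)$.

Condition on $X$, with $\|X\|_F\le C\sqrt N$, and first let $\Theta$ and the $D_j$ be arbitrary deterministic diagonal matrices with bounded entries. By sign symmetry, $\mathbb ER'$ is diagonal. The recursion expands $R'$ into a sum over sets of disjoint neighboring pairs in the word $W'D_kW'\cdots W'D_{l+1}$. Each chosen pair $W'D_jW'$ is replaced by $-N^{-1}\operatorname{tr}D_j$.

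By Wick's formula, only noncrossing pairings contribute to the diagonal entries, up to $O(1/N)$. Every noncrossing pairing contains a neighboring pair, so its contributions cancel by inclusion–exclusion. Hence $N^{-1}\operatorname{tr}(\Theta R'X)$ has mean $O(1/N)$.

Its gradient with respect to $\sqrt NW'$ is at most $C(1+\|W'\|)^k/N$. So its variance is $O(N^{-2})$, and it is $C/N$-Lipschitz on the convex set $\{\|W'\|\le3\}$. By Gaussian concentration, the probability that $\|W'\|\le3$ and its modulus exceeds a fixed $\eta>0$ is at most $e^{-cN^2}$. The diagonal matrices have an $\eta$-net of size $e^{O(N)}$ in operator norm. The convergence is therefore uniform in them, and applies to the actual random $\Theta$ and $D_j$. This proves (15).

Now fix a node $i$ and drop it from the notation. Given $\mathcal F_{n-1}$, the quantity $Y_n\doteq\mathbb E_ne^{\mathrm i\omega\gamma}$ is a function of $\xi_n$, with derivative $\mathrm i\omega(\alpha_nY_n+\varrho_n)$. The Poincaré inequality for $e^{-\mathrm i\omega\alpha_n\xi_n}Y_n$ gives $Y_n=c_ne^{\mathrm i\omega\alpha_n\xi_n}+\epsilon_n'$. Here $c_n$ is $\mathcal F_{n-1}$-measurable and $\mathbb E_{n-1}|\epsilon'_n|^2\le\omega^2\mathbb E_{n-1}|\varrho_n|^2$.

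We eliminate $c_n$ using $\mathbb E_{n-1}Y_n=Y_{n-1}$. Since $|\alpha_n|\le\sqrt2\|f\|_\infty$, this gives
$$Y_n=Y_{n-1}\vartheta_n+\epsilon_n,\qquad\vartheta_n\doteq e^{\mathrm i\omega\alpha_n\xi_n+\omega^2\alpha_n^2/2},$$
with $\mathbb E_{n-1}\epsilon_n=0$ and $\mathbb E|\epsilon_n|^2\le C\,\mathbb E|\varrho_n|^2$.

The difference $d_n$ in the statement of the lemma obeys the same recursion. We have $\mathbb E_{n-1}\vartheta_n=1$ and $\mathbb E_{n-1}|\vartheta_n-1|^2=e^{\omega^2\alpha_n^2}-1$, so
$$\mathbb E_{n-1}|d_n|^2\le e^{2\omega^2\alpha_n^2}|d_{n-1}|^2+2\,\mathbb E_{n-1}|\epsilon_n|^2 .$$
Optional stopping gives $\mathbb E[e^{-2\omega^2s_\nu}|d_\nu|^2]\le|d_0|^2+2\sum_n\mathbb E|\epsilon_n|^2$. Here $d_0\to0$ by state evolution and exchangeability. The node average of the sum vanishes by (15). Finally, $s_\nu$ is tight at a uniform node because $\operatorname{tr}K_L\le CN$. ∎

Lemma 1 lets us replace an algorithm by a deterministic object. A *lag path* is a path $\Sigma(x)$ of $N\times N$ matrices with $0\preceq\Sigma\preceq\sigma^2I$ that satisfies $d\Sigma/dx=I$ except at finitely many jumps. At each jump it decreases by a positive semidefinite matrix. Its *cost* is the sum of the ranks of its jumps.

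**Lemma 2.** *Let $\eta>0$, and let $x_-<\sigma^2$ be sufficiently close to $\sigma^2$, depending only on $f$, $\sigma$ and $\eta$. Suppose $t>T(\varepsilon)$ and $x_-<x_+<\sigma^2-\varepsilon$. Then for some $N$ there are a lag path on $[x_-,x_+]$ of cost at most $tN$ and a diagonal matrix $\mathsf w$ with entries $w_i\in[0,\|f'\|_\infty^2]$ such that*
$$N^{-1}\operatorname{tr}(\mathsf w\Sigma(x))\le(1+\eta)\Delta(x), \tag{16}$$
*and the empirical law of the $\sqrt{w_i}$ is within $\eta$ of the law of $\sqrt w$ in Wasserstein-2 distance.*

*Proof.* Take algorithms as in the definition of $T$, along a subsequence on which they succeed with probability at least $0.49$. We will choose a small mesh $\delta\le\sigma^2-x_-$, then a large $k$, and then a large $N$. Constants $C_f$ depend only on $f$. By (3),
$$e_k^2\doteq\limsup_NN^{-1}\mathbb E\big(|f^{k+1}-f^k|^2+|f^*-f^k|^2\big)\to0\qquad(k\to\infty).$$

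Let $y_n=N^{-1}|\mathbb E_nf^k|^2$, so that $y_0\to g(0)$. We may clip the output $\hat f$ to the cube containing $f^*$. The conditional variance bound gives $N^{-1}\hat f^\top(f^k-\mathbb E_Lf^k)=o_P(1)$, and hence
$$N^{-1}|\hat f-f^k|^2\ge\sigma^2-y_L-o_P(1).$$
For large $k$ and $N$, the event $\mathcal A=\{y_L\ge x_+\}$ thus has probability at least $0.4$.

Consider the levels $x^{(j)}=x_-+(j-1)\delta\le x_+$, $j\ge0$. We may assume $x^{(0)}>g(0)$. Let $\nu_j$ be the first $n$ with $y_n\ge x^{(j)}$, or $L$ if there is none. The $L^4$ Poincaré inequality in $\xi_n$ gives $\mathbb E|\mathbb E_nf^k-\mathbb E_{n-1}f^k|^4=O(1)$. So $\max_n|y_n-y_{n-1}|=O_P(N^{-1/4})$, and $y_{\nu_j}\le x^{(j)}+o_P(1)$.

By (13), the matrix $A^k_{\nu_j}-A_{\nu_j}(\mathbb E_{\nu_j}f^k)$ has $O_P(\sqrt N)$ singular values above $N^{-1/4}$. Let $\Pi$ be the projection that removes the corresponding left singular vectors and the vector $\mathbb E_{\nu_j}f^k$, for all $j$. Put $K'_j=\Pi K_{\nu_j}\Pi$. From (14) and $\|K_L\|=O_P(1)$ we get
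$$K'_j\preceq(x^{(j)}+o_P(1))I,\qquad\operatorname{tr}|K'_j-K_{\nu_j}|=o_P(N). \tag{17}$$
Define $\Sigma(x)=xI-K'_j$ for $x^{(j+1)}\le x<x^{(j+2)}$. With probability tending to one, this is a lag path of cost at most $L$.

To obtain (16), fix $j$. Write $x=x^{(j)}$, $\nu=\nu_j$, $\mu_i=\mu_{\nu,i}$ and $d_i=(x-s_{\nu,i})_+$. By (17), $(s_{\nu,i}-x)_+\to0$ in probability at a uniform node. Lemma 1, Fourier inversion and tightness then give
$$\mathbb E_\nu\psi(\gamma_i)-\mathbb E_Z\psi\big(\mu_i+\sqrt{d_i+\sigma^2-x}\,Z\big)\to0 \tag{18}$$
in probability, for every bounded continuous $\psi$.

Take $\psi(y)=e^{\mathrm i\omega y}$ and average over the nodes. The empirical law of $\gamma$ tends to $\mathcal N(0,\sigma^2)$. After dividing by $e^{-\omega^2(\sigma^2-x)/2}$ we find
$$N^{-1}\sum_i\mathcal N(\mu_i,d_i)\Rightarrow\mathcal N(0,x)\quad\text{in probability.} \tag{19}$$
Keeping the first two Hermite terms in $Z$, we obtain, up to $o_P(1)$,
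$$g(x)=\frac1N\sum_i\mathbb E_ZM(x,\mu_i+\sqrt{d_i}Z)^2\ \ge\ \frac1N\sum_i\Big[(\mathbb E_\nu f(\gamma_i))^2+d_i\,(\mathbb E_\nu f'(\gamma_i))^2\Big]. \tag{20}$$

The average of the first terms on the right differs from $y_\nu$ by at most $C_fe_k+o(1)$ in mean, and $y_\nu\ge x$ on $\mathcal A$. Put $\sqrt{w_i}=\min_j|\mathbb E_{\nu_j}f'(\gamma_i)|$, and take $k$ and $N$ large. On $\mathcal A$, outside an event of probability $0.1$, (17) and (20) give
$$N^{-1}\operatorname{tr}(\mathsf w\Sigma(x))\le\Delta(x)+C_f\delta\qquad\text{for all }x\in[x_-,x_+].$$
This implies (16) once $C_f\delta\le\eta\Delta(x_+)$.

It remains to identify the weights. Let $\mathcal A_0=\{y_{\nu_0}\ge x^{(0)}\}\supset\mathcal A$. For a uniform node $i$, Doob's inequality gives
$$\mathbb E\big[(\sqrt{w_i}-|f'(\gamma_i)|)^2;\mathcal A_0\big]\le9\,\mathbb E[\operatorname{Var}_{\nu_0}f'(\gamma_i);\mathcal A_0].$$
By the definition of $\mathcal A_0$,
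$$\mathbb E[\operatorname{Var}_{\nu_0}f(\gamma_i);\mathcal A_0]\le2(\sigma^2-x_-)+C_fe_k+o(1).$$

Under a nondegenerate Gaussian law, $\operatorname{Var}f>0$. By compactness, for any $\eta',R>0$ there is a $C$ such that $\operatorname{Var}f'\le\eta'+C\operatorname{Var}f$ under all $\mathcal N(\mu,v)$ with $|\mu|\le R$ and $v\le\sigma^2$. By (19), $\Pr(|\mu_i|>R)\le2\Pr(|\sigma Z|>R)+o(1)$.

Together with (18), these bounds make the mean square error of the $\sqrt{w_i}$ on $\mathcal A_0$ arbitrarily small when $x_-$ is close to $\sigma^2$ and $k,N$ are large. The choice of $x_-$ does not depend on $t$, $\varepsilon$ or $\delta$. Markov's inequality and state evolution give the Wasserstein bound on $\mathcal A$, outside another event of probability $0.1$. Hence some realization has all the required properties. ∎

The first lower bound in (5) follows from a potential function. Let $\bar\chi=N^{-1}\operatorname{tr}\mathsf w^{1/2}\ge\chi-\eta$, and define
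$$\Phi(y)\doteq1-(1-y)_+^2,\qquad\varkappa(x)\doteq\frac{2(1+\eta)\Delta(x)}{\bar\chi},\qquad X\doteq\frac{\mathsf w^{1/4}\Sigma\,\mathsf w^{1/4}}{\varkappa}.$$
The potential $\operatorname{tr}\Phi(X)$ lies in $[0,N]$. By eigenvalue interlacing, a jump lowers it by at most its rank. Between jumps we use that $\varkappa$ decreases and that $\Phi'(y)\ge\max\{0,2(1-y)\}$. With (16), this gives
$$\frac d{dx}\operatorname{tr}\Phi(X)\ge\frac2\varkappa\operatorname{tr}\mathsf w^{1/2}-\frac2{\varkappa^2}\operatorname{tr}(\mathsf w\Sigma)\ge\frac{N\bar\chi^2}{2(1+\eta)\Delta(x)} .$$
We integrate, and let $t\downarrow T(\varepsilon)$ and $x_+\uparrow\sigma^2-\varepsilon$:
$$T(\varepsilon)+1\ge\frac{(\chi-\eta)^2}{2(1+\eta)}\int_{x_-}^{\sigma^2-\varepsilon}\frac{dx}{\Delta(x)} .$$
Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\liminf T/t_0\ge\chi^2/2$. In particular, (6) is proved.

For $r>0$ we can sharpen this bound. In the time $z=-\log(\sigma^2-x)$, the matrix $P=\Sigma/(\sigma^2-x)$ obeys $\partial_zP=I+P$ between jumps. A single node with running cost $aP$, reset to zero at unit cost with period $\ell(a)$, has average cost $c(a)$. The next lemma shows that, for large weights, jumps that mix the nodes cannot lower the sum of these costs.

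**Lemma 3.** *There is an absolute constant $a_0$ with the following property. Let $a$ be diagonal with entries at least $a_0$, and let $\ell$ and $c$ be the diagonal matrices given by (7). Let $P(z)\succeq0$ obey $\partial_zP=I+P$ on $[z_-,z_+]$, apart from downward jumps of total rank $L$. Put $X=(e^\ell-I)^{-1/2}P(e^\ell-I)^{-1/2}$. Then*
$$L+\operatorname{tr}\big[(I-X(z_-))^2\big]\ge\int_{z_-}^{z_+}\operatorname{tr}(c-aP)\,dz .$$

*Proof.* We have $\partial_zX=a/c+X$ and $\operatorname{tr}(c-aP)=\operatorname{tr}[c(I-X)]$. Let $\varphi(y)=y-1+e^{-y}$. For $0\le\theta\le1$, define a diagonal matrix $d$ by $\varphi(d)=(1-\theta)\varphi(\ell)$ with $0\preceq d\preceq\ell$. Define further diagonal matrices by
$$D\doteq e^{\ell-d},\quad S\doteq D-I,\quad v\doteq a(e^\ell-D)=\frac{\varphi'(d)}{\varphi(\ell)},\quad u\doteq\frac1v,\quad\Gamma_1\doteq\frac{v^2}{cD},\quad\Gamma_2\doteq S\Gamma_1 .$$
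Then $\partial_\theta D=uD$ for $\theta<1$. The potential is
$$\Psi\doteq\int_0^1\operatorname{tr}Y^2\,d\theta,\qquad Y\doteq I-D^{1/2}(X^{-1}+S)^{-1}D^{1/2},$$
extended to singular $X$ by continuity. For $\theta>0$ we have $-S^{-1}\preceq Y\preceq I$.

A rank-one decrease of $X$ changes $Y$ to some $Y'=Y+yy^\top\preceq I$. Then
$$\operatorname{tr}Y'^2-\operatorname{tr}Y^2=2y^\top Y'y-|y|^4\le2|y|^2-|y|^4\le1 .$$
So a jump raises $\Psi$ by at most its rank.

Let $U=I-Y$ and $E=I-D^{-1}$. Differentiating $U^{-1}=E+D^{-1/2}X^{-1}D^{-1/2}$ gives
$$\partial_zU=(I-UE)\frac{aD}c(I-EU)+U-UEU,\qquad\partial_\theta Y=YuY-\tfrac12(uY+Yu). \tag{21}$$
Thus $\partial_\theta\operatorname{tr}Y^2=-2\operatorname{tr}[uY^2(I-Y)]\le0$, and $\Psi\le\operatorname{tr}[(I-X)^2]$.

Put $\mathcal G=\operatorname{tr}(\Gamma_1Y+\Gamma_2Y^2)$. It equals $\operatorname{tr}[c(I-X)]$ at $\theta=0$ and vanishes at $\theta=1$. It suffices to prove
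$$\mathcal R\doteq\partial_\theta\mathcal G-\partial_z\operatorname{tr}Y^2\ge0\qquad(0<\theta<1).$$
Indeed, integration over $\theta$ then gives $\partial_z\Psi\le-\operatorname{tr}(c-aP)$, and the lemma follows from $\Psi\ge0$.

For a single node, $Y=(1-X)/(1+SX)$ and $\mathcal G=v^2(1-X)/(c(1+SX)^2)$. Using $aS+v=c$, we find
$$\partial_\theta\mathcal G=-\frac{2D(1-X)(a/c+X)}{(1+SX)^3}=\partial_zY^2 .$$
So in the scalar case $\mathcal R$ vanishes identically as a polynomial in $Y$.

In the matrix case, (21) shows that $\partial_z\operatorname{tr}Y^2$ is a sum of traces of a diagonal matrix times a power of $Y$. The same holds for $\partial_\theta\mathcal G$, except in the terms where $u$ is separated from $\Gamma_1$ or $\Gamma_2$. Subtracting the scalar identity leaves
$$\begin{aligned}\mathcal R&=\operatorname{tr}[(\Gamma_1-\Gamma_2)(YuY-uY^2)]+2\operatorname{tr}[\Gamma_2(Y^2uY-uY^3)]\\&=-\tfrac12\operatorname{tr}\big([\Gamma_1,Y]^\top[u,Y]\big)+\operatorname{tr}\big([\Gamma_2,Y]^\top(\tfrac12I-2Y)[u,Y]\big).\end{aligned} \tag{22}$$

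Let $\zeta=\sqrt{1-\theta}$. The function $J(y)=\sqrt{2\varphi(y)}=y+O(y^2)$ extends analytically through $0$, and $d=J^{-1}(\zeta J(\ell))$. Write $[1]$ for any function of $(\ell,\zeta)$ that is analytic near $\{0\}\times[0,1]$ and equals $1$ at $\ell=0$. Then $d=\ell\zeta\,[1]$ and $\ell-d=\ell(1-\zeta)[1]$. Hence
$$S=\ell(1-\zeta)[1],\qquad u=\frac\ell{2\zeta}[1],\qquad\Gamma_1=\frac{2\zeta^2}\ell[1],\qquad\Gamma_2=2\zeta^2(1-\zeta)[1].$$
For $\ell\le\ell_0$ with $\ell_0$ small, and an absolute constant $C$, it follows that
$$\frac{\ell(1-\zeta)}2\le S\le1,\qquad\frac1{4\zeta}\le\partial_\ell u\le\frac1\zeta,\qquad-\partial_\ell\Gamma_1\ge\frac{\zeta^2}{\ell^2},\qquad|\partial_\ell\Gamma_2|\le C\zeta^2(1-\zeta).$$

Let $\mathcal Q=\sum_{i,j}(\ell_i-\ell_j)^2Y_{ij}^2/(\ell_i\ell_j)$. In the last line of (22), the first term is at least $\zeta\mathcal Q/8$. Since $\|S^{1/2}YS^{1/2}\|\le1$, the second has modulus at most
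$$\tfrac52\,\|S^{-1/2}[\Gamma_2,Y]\|_F\,\|S^{-1/2}[u,Y]\|_F\le5C\zeta\sum_{i,j}\frac{(\ell_i-\ell_j)^2}{\ell_i}Y_{ij}^2\le5C\ell_0\,\zeta\mathcal Q .$$
Thus $\mathcal R\ge0$ if also $\ell_0\le1/(40C)$. We define $a_0$ by $\ell(a_0)=\ell_0$. ∎

We apply Lemma 3 to the path of Lemma 2, with $a=\lambda\mathsf w$ and $\lambda$ as in (8). We keep only the principal submatrix of nodes with $\lambda w_i>a_0$. This increases neither the ranks of the jumps nor $\operatorname{tr}(\mathsf wP)$. The initial term is at most $CN$, with $C$ independent of $\varepsilon$. The ratio $\Delta(x)/(\sigma^2-x)$ decreases to $r$, so (16) gives
$$t+C\ge\log\frac{\sigma^2-x_-}{\sigma^2-x_+}\,\Big[\frac1N\sum_{i:\,\lambda w_i>a_0}c(\lambda w_i)-\lambda(1+\eta)\frac{\Delta(x_-)}{\sigma^2-x_-}\Big].$$
Let $t\downarrow T(\varepsilon)$ and $x_+\uparrow\sigma^2-\varepsilon$. Then let $\varepsilon\to0$, and finally $\eta\to0$ and $x_-\to\sigma^2$. The function $c(a)1\{a>a_0\}$ is lower semicontinuous, so by (8)
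$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}\ge\mathbb E[c(\lambda w);\lambda w>a_0]-\lambda r\ge\frac\kappa r-c(a_0)\Pr(\lambda w\le a_0).$$
Together with (9) and $t_0\sim r^{-1}\log(1/\varepsilon)$, this is the second lower bound in (5). The theorem is proved.

We can now quantify the gain from scheduling. Suppose that in each round of (10) every node is due independently with probability $\eta$. Then (11) gives $x_{j+1}=x_j+\eta\Delta(x_j)$, which has the form of the covariance recursion of Ref. [6]. On the AT line this takes $\sim t_0(\varepsilon)$ updates per node for every $\eta$, including the parallel case $\eta=1$. The optimal schedule is faster by the factor $2/\chi^2\ge2$, and no choice of linear measurements improves on this factor.

For the SK model the factor is unbounded at low temperature. The AT condition gives $\chi\le1$, so $\sigma^2=\beta^2-\beta\chi\ge\beta^2-\beta$. By Cauchy–Schwarz,
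$$\chi\le\Pr(|h+\sigma Z|\le\log\beta)^{1/2}+4/\beta\longrightarrow0\qquad(\beta\to\infty).$$

In summary, critical slowing down at the AT line affects every algorithm that reads Gaussian couplings through linear measurements. On the line, its exact cost is attained by updating individual nodes at frequencies proportional to $|f'(\gamma_i)|$. For Ising spins this is proportional to the local susceptibility $1-\tanh^2(h+\gamma_i)$.

The cost considered here is the number of measurements, and the limit $N\to\infty$ is taken first. An algorithm that reads a whole column to refresh all fields, as residual scheduling [11] would, is charged $N$ measurements for it. The Ising algorithm of Ref. [6] uses rows of a precomputed resolvent, which are not linear measurements of $W$.

Two questions remain open. The first is whether $T/t_0$ tends exactly to $\kappa$ for every $r>0$; this would follow from Lemma 3 without the restriction $a\ge a_0$. The second is the extension to general rotation-invariant couplings, for which Lemma 1 would need a substitute for Gaussian conditioning.

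---

[1] M. Mézard and A. Montanari, *Information, Physics, and Computation* (Oxford University Press, 2009).

[2] D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. **35**, 593 (1977).

[3] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[4] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[5] T. P. Minka, Expectation propagation for approximate Bayesian inference, Proc. UAI (2001).

[6] B. Çakmak and M. Opper, Exact solution to the random sequential dynamics of a message passing algorithm, arXiv:2101.01571.

[7] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

[8] B. Çakmak, Y. M. Lu, and M. Opper, Analysis of random sequential message passing algorithms for approximate inference, arXiv:2202.08198.

[9] R. Rossetti, B. Nazer, and G. Reeves, Linear operator approximate message passing (OpAMP), arXiv:2405.08225.

[10] E. Sharon, S. Litsyn, and J. Goldberger, IEEE Trans. Inf. Theory **53**, 4076 (2007).

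[11] G. Elidan, I. McGraw, and D. Koller, Residual belief propagation, Proc. UAI (2006), arXiv:1206.6837.

[12] M. Celentano, A. Montanari, and Y. Wu, The estimation error of general first order methods, arXiv:2002.12903.

[13] A. Montanari and Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.

[14] M. Simchowitz, A. El Alaoui, and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. STOC (2018).

[15] P. Kacham and D. P. Woodruff, Lower bounds on adaptive sensing for matrix recovery, arXiv:2311.17281.

[16] A. Javanmard and A. Montanari, Inf. Inference **2**, 115 (2013).

[17] W.-K. Chen and S. Tang, On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization, arXiv:2011.00495.

[18] S. Kusuoka and S. Nakajima, A quantitative replica-symmetric bound for Sherrington–Kirkpatrick model in the entire de Almeida–Thouless region, arXiv:2608.23413.

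[19] M. H. Ammar and J. W. Wong, The design of teletext broadcast cycles, Perform. Eval. **5**, 235 (1985).

[20] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, Proc. FOCS (2019).
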